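\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A speed limit for volatility in time series based on Student's $t$--distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Fix the mean and autocovariances of a stationary AR($p$) process and degrees of freedom $\nu>2$. Consider all strictly stationary series in which every $n$ consecutive observations have the corresponding multivariate $t$--distribution. The Student's $t$ autoregression of Meitz, Preve and Saikkonen provides one such series. We show that, as $n\to\infty$, its mixing time is at least of order $n^2$, whereas the smallest possible mixing time is of order $n^{3/2}$. We also determine all limits of log-volatility on the time scale $n^{3/2}$. They are the stationary, absolutely continuous processes that have the prescribed marginal distribution and whose velocity, given their position, is dominated by $N(0,6)$ in the convex order. This yields sharp asymptotic constants for the mean squared change of log-volatility at lags $n\ll k\ll n^{3/2}$ and for the frequency of swings between two fixed levels. One sequence of ergodic processes attains all of them.
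\end{abstract}

\section{Introduction}

Time series models with heavy tails and changing volatility rarely have a stationary distribution that can be written down. Autoregressions derived from the multivariate $t$--distribution are an exception. They go back at least to Spanos (1994) and Heracleous and Spanos (2006), and a version without serial correlation appears in Zamparo et al.\ (2013). Meitz et al.\ (2018) use them as the components of their Student's $t$ mixture autoregressive model, which Virolainen (2020) extends.

Theorem 1 of Meitz et al.\ (2018) gives, for any stationary AR($p$) parameters, a process in which $p+1$ consecutive observations are jointly $t$--distributed. Their Theorem 2 shows that it is ergodic, and they point out that longer vectors of observations leave the family. It is natural to ask how far these two properties can be combined. If vectors of every length are $t$--distributed, the series is a Gaussian autoregression with a random scale that never changes, and it is not ergodic. Any finite length $n$ can be reached by padding the autoregressive coefficients with zeros. The question is how much persistence a given $n$ forces, and whether the known construction has more than is necessary.

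Stationary extensions of a given finite-dimensional distribution have been studied by Pivato (2001) and Goldstein et al.\ (2017), who consider existence, ergodicity and entropy. Speed is the subject of the literature on lifted Markov chains. There, Diaconis et al.\ (2000) and Chen et al.\ (1999) showed that hidden variables can reduce a mixing time to about its square root, and Eberle and L\"orler (2024) treat Hamiltonian dynamics as a lift of a diffusion. We borrow ideas from this literature. We know of no earlier work that determines the optimal time scale, or the possible volatility dynamics, under the constraint considered here.

In this paper we answer both questions for a single Student's $t$ component, with $p$ and all parameters fixed and $n\to\infty$. The known construction needs at least of order $n^2$ observations to forget its past. Every construction needs at least of order $n^{3/2}$, and we give one that mixes geometrically on that scale (Theorem 1). Our main result is a necessary and sufficient condition for a process to be a limit of log-volatility on the scale $n^{3/2}$ (Theorem 2). The condition is a bound on velocity with an explicit constant. It is met with equality by a Toda oscillator, which leads to two exact optima (Theorem 3).

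We close the introduction with some notation. The $k$--dimensional $t$--distribution with mean $\boldsymbol\mu$, covariance matrix $\boldsymbol\Gamma$ and $\nu>2$ degrees of freedom is $t_k(\boldsymbol\mu,\boldsymbol\Gamma,\nu)$. A vector of ones is $\one$, and $\|\cdot\|_r$ is the $L^r$ norm. Stationary means strictly stationary. A $k$--window of a sequence is a vector of $k$ consecutive terms. An inequality between measures holds on every Borel set. Positive constants $c$ and $C$ may change from line to line and never depend on $n$.

\section{Stationary processes with Student's $t$ windows}

Fix $p\ge1$, $\mu\in\R$, $\sigma>0$, $\nu>2$, and $\varphi_1,\dots,\varphi_p$ such that $1-\sum_{i=1}^p\varphi_iz^i\ne0$ for $|z|\le1$. Let $\boldsymbol\Gamma_k$ be the covariance matrix of a $k$--window of the AR($p$) process with these coefficients and error variance $\sigma^2$. For $n\ge p+2$, let $\Cn$ be the class of stationary processes $(z_t)_{t\in\mathbb Z}$ with
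\[
(z_1,\dots,z_n)\sim t_n(\mu\one,\boldsymbol\Gamma_n,\nu).
\]
Theorem 1 of Meitz et al.\ (2018), applied with order $n-1$ and coefficients $(\varphi_1,\dots,\varphi_p,0,\dots,0)$, gives the member of $\Cn$ that is Markov of order $n-1$. We call it the \emph{Student's $t$ autoregression}.

Put $\boldsymbol z_{t-1}=(z_{t-1},\dots,z_{t-n+1})$. In every member of $\Cn$ the volatility is given by the same formula,
\begin{equation}\label{vol}
\sigma_t^2=Var[z_t\mid\boldsymbol z_{t-1}]
=\frac{\nu-2+(\boldsymbol z_{t-1}-\mu\one)'\boldsymbol\Gamma_{n-1}^{-1}(\boldsymbol z_{t-1}-\mu\one)}{\nu+n-3}\,\sigma^2 .
\end{equation}
As $n\to\infty$, $\log\sigma_t$ converges in distribution to $V=\frac12\log\{(\nu-2)\sigma^2/\chi^2_\nu\}$, whose density is
\begin{equation}\label{rho}
\rho(v)=\frac{2\{(\nu-2)\sigma^2/2\}^{\nu/2}}{\Gamma(\nu/2)}\exp\Bigl(-\nu v-\tfrac12(\nu-2)\sigma^2\e^{-2v}\Bigr).
\end{equation}
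We measure persistence by the coefficient of absolute regularity $\beta(k)\in[0,1]$. This is the total variation distance between the joint law of $(z_t)_{t\le0}$ and $(z_t)_{t\ge k}$ and the product of their laws. All proofs follow the Appendix.

\begin{thm}
Let the parameters be fixed as above.

(i) If $k_n=o(n^2)$, then $\beta(k_n)\to1$ for the Student's $t$ autoregression in $\Cn$.

(ii) If $k_n=o(n^{3/2})$, then $\inf_{\Cn}\beta(k_n)\to1$.

(iii) There are $c,C>0$ such that, for every sufficiently large $n$, some member of $\Cn$ satisfies $\beta(k)\le C\exp(-ck/n^{3/2})$ for all $k\ge1$.
\end{thm}

Thus, for any fixed $\epsilon\in(0,1)$, the first lag at which a member of $\Cn$ can have $\beta(k)\le\epsilon$ is of exact order $n^{3/2}$. The Student's $t$ autoregression is slower by a factor of order at least $n^{1/2}$, although no $n$ consecutive observations can distinguish it from the process in (iii).

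\section{Scaling limits of volatility}

Given a member of $\Cn$, define a continuous process $v_n$ on $\R$ by
\[
v_n(t/n^{3/2})=\log\sigma_t\qquad(t\in\mathbb Z)
\]
and linear interpolation. Convergence of such processes means convergence in distribution in $C(\R)$, with the topology of locally uniform convergence.

A stationary process $v$ with locally absolutely continuous paths is almost surely differentiable at any given time, by Fubini's theorem. We call such a process \emph{admissible} if $v(0)$ has the density \eqref{rho} and, almost surely, the conditional law of $\dot v(0)$ given $v(0)$ is dominated by $N(0,6)$ in the convex order. That is,
\begin{equation}\label{cx}
E[\psi(\dot v(0))\mid v(0)]\le E[\psi(Z)]\quad\text{for all convex }\psi,\qquad Z\sim N(0,6).
\end{equation}

\begin{thm}
Let the parameters be fixed as in Section 2.

(i) For any choice of one member from each $\Cn$, the sequence $v_n$ is tight and all its limits are admissible.

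(ii) For every admissible $v$, one member can be chosen from each $\Cn$ so that $v_n$ converges to $v$. These members can be taken to be ergodic Markov processes of finite order.
\end{thm}

The variance $6$ depends on none of the parameters. Informally, it is the asymptotic variance of the least squares trend in log-volatility fitted to one window, so the window distribution fixes it. In the Student's $t$ autoregression the fitted trend is noise, and the limit has constant paths. Part (ii) shows that any part of the fitted trend, even all of it, can instead be real movement that persists across many windows.

\section{An extremal example}

Let $v$ solve the equation of the Toda oscillator,
\begin{equation}\label{toda}
\ddot v=6(\log\rho)'(v)=6\{(\nu-2)\sigma^2\e^{-2v}-\nu\},
\end{equation}
with independent initial values $v(0)\sim\rho$ and $\dot v(0)\sim N(0,6)$. The flow preserves Lebesgue measure and the energy $\mathcal E=\dot v^2/2-6\log\rho(v)$, and the initial density is $(12\pi)^{-1/2}\e^{-\mathcal E/6}$. Hence $v$ is stationary and satisfies \eqref{cx} with equality.

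For $a<b$, the number of \emph{swings} in a time interval is the largest $j$ for which it contains times $s_1<t_1<\dots<s_j<t_j$ with $\log\sigma_{s_i}<a$ and $\log\sigma_{t_i}>b$. Let $F(a,b)$ be the limit, as $T\to\infty$, of $T^{-1}$ times the expected number of swings in $\{1,\dots,T\}$. By superadditivity the limit exists and equals the supremum over $T$.

\begin{thm}
Let the parameters be fixed as in Section 2, and let $n\to\infty$.

(i) If $k/n\to\infty$ and $k/n^{3/2}\to0$, then
\[
\sup_{\Cn}E[(\log\sigma_k-\log\sigma_0)^2]=(6+o(1))\,k^2/n^3 .
\]

(ii) For fixed $a<b$,
\[
\sup_{\Cn}F(a,b)=\bigl((3/\pi)^{1/2}\min\{\rho(a),\rho(b)\}+o(1)\bigr)\,n^{-3/2}.
\]

The ergodic processes that Theorem 2(ii) associates with \eqref{toda} attain these asymptotic values, simultaneously for all such $k$, $a$ and $b$.
\end{thm}

\section*{Appendix}
\subsection*{Properties of Student's $t$ windows}

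An affine change of $z_t$ only shifts $\log\sigma_t$, so from now on $\mu=0$ and $\sigma=1$. We take $n$ large and write
\[
N=n^{3/2},\qquad d=n-1,\qquad \ell=n-1-p .
\]
Let $G\sim N(0,\boldsymbol\Gamma_k)$ be independent of $V$. Then $\e^VG\sim t_k(0,\boldsymbol\Gamma_k,\nu)$. Denote the densities of $G$, $\e^vG$ and $\e^VG$ by $g_k$, $g_{k,v}$ and $f_k$. They are invariant under reversal of the coordinates, and
\[
f_k(x)=\int\rho(v)g_{k,v}(x)\,dv=c_{k,\nu}\det(\boldsymbol\Gamma_k)^{-1/2}(\nu-2+Q(x))^{-(\nu+k)/2},
\]
where, for $k\ge p$,
\begin{equation}\label{Q}
Q(x)=x'\boldsymbol\Gamma_k^{-1}x=Q(x_1,\dots,x_p)+\sum_{t=p+1}^k\Bigl(x_t-\sum_{i=1}^p\varphi_ix_{t-i}\Bigr)^2 .
\end{equation}
The eigenvalues of $\boldsymbol\Gamma_k$ are bounded away from $0$ and $\infty$, because the spectral density is. Given $\e^VG=x$, the variable $\e^{-2V}(\nu-2+Q(x))$ has the $\chi^2_{\nu+k}$ distribution.

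We need two inequalities:
\begin{equation}\label{two}
\rho(u+y\sgn u)\le C\e^{-y}\rho(u)\quad(u\ne0,\ y\ge0),\qquad\qquad g_n\le Cn^{1/2}f_n .
\end{equation}
The first follows directly from \eqref{rho}. For the second, let $|v|\le n^{-1/2}$ have the sign of $Q(x)-n$. Then
\[
\log\frac{g_{n,v}(x)}{g_n(x)}=-nv+\tfrac12Q(x)(1-\e^{-2v})\ge-nv+\tfrac12n(1-\e^{-2v})\ge-C,
\]
and we integrate over these $v$.

Call a measure on $\R^k$ \emph{consistent} if its marginals on the first and the last $k-1$ coordinates agree. A consistent probability density that is positive almost everywhere is the $k$--window density of a stationary Markov process of order $k-1$, its \emph{Markov extension}. Each observation is drawn from the conditional density of the last coordinate given the others. The extension is ergodic, because two adjacent $(k-1)$--windows have an almost everywhere positive joint density.

Let $e_t=z_t-\sum_{i=1}^p\varphi_iz_{t-i}$. The next lemma uses only the law of one $n$--window, so it holds uniformly over $\Cn$.

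\begin{lemma}
Fix $r\ge1$ and $S>0$.

(a) Let $U_t=\sum_{i=1}^{\ell}a_ie_{t-i}^2$, where $0\le a_i\le C/n$ and $\sum a_i=1$. Then $\|\log\sigma_t-\frac12\log U_t\|_r=O(n^{-1/2})$, and $\max_{|t|\le SN}|\log\sigma_t-\frac12\log U_t|\to0$ in probability.

(b) Let $L_t=\frac12\log U_t$ for the weights $a_i=6i(\ell+1-i)/\{\ell(\ell+1)(\ell+2)\}$. Then $N(L_1-L_0)$ is bounded in $L^r$, and $(L_0,N(L_1-L_0))$ converges in distribution to $(V,Z)$, with $Z\sim N(0,6)$ independent of $V$.
\end{lemma}

\begin{proof}
Represent the $n$--window ending at $t$ as $\e^VG$. Then $e_{t-i}=\e^V\varepsilon_i$ for $0\le i\le\ell$, where the $\varepsilon_i$ are independent standard normal variables, independent of $V$. The sum $A=\sum_{i=1}^\ell a_i\varepsilon_i^2$ satisfies $\|A-1\|_r=O(n^{-1/2})$ by Rosenthal's inequality. Moreover $E[\e^{-sA}]\le(1+2Cs/n)^{-n/(2C)}$ for $s\ge0$, which gives $\|1/A\|_r=O(1)$. These bounds hold for every $r$, so $\|\log A\|_r=O(n^{-1/2})$. The same bound holds for the logarithm of $\e^{-2V}\sigma_t^2$, which by \eqref{vol} is distributed as $\chi^2_{\nu+n-1}/(\nu+n-3)$. This proves the first claim in (a). The second follows from a union bound with $r=4$.

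For (b), put $a_0=a_{\ell+1}=0$. Then $2(L_{t+1}-L_t)=\log(A^+/A)$, where $A^+$ has the law of $A$ and
\[
A^+-A=\sum_{i=0}^\ell(a_{i+1}-a_i)\varepsilon_i^2=\frac{6}{\ell(\ell+1)(\ell+2)}\sum_{i=0}^{\ell}(\ell-2i)(\varepsilon_i^2-1).
\]
This has variance $24/\{\ell(\ell+1)(\ell+2)\}$. So $N(A^+-A)$ is bounded in every $L^r$ and is asymptotically $N(0,24)$. It remains to use $A,A^+\to1$ in probability and $|\log(A^+/A)|\le|A^+-A|(1/A+1/A^+)$.
\end{proof}

\subsection*{A uniform renewal estimate}

\begin{lemma}
Suppose the positive integer spacings $\Lambda$ of a renewal process satisfy $P(\Lambda>sN)\le C\e^{-cs}$ for $s\ge0$. Suppose also that $P(\Lambda=j)\ge c/N$ for all integers $j$ in an interval $I\subset[1,CN]$ of length at least $cN$. Let $\tau_t$ be the time from $t$ to the first renewal after $t$. If $N$ is large and there is a renewal at $0$, the law of $\tau_t$ is within $C'\e^{-c't/N}$ of its stationary law in total variation, where $c',C'>0$ depend only on $c,C$.
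\end{lemma}

\begin{proof}
We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose a transition kernel satisfies $PW\le W/2+K$ for some $W\ge0$, and the measures $P(x,\cdot)$ with $W(x)\le5K$ have a common minorant of mass $\alpha>0$. Then $P^j(x,\cdot)$ is within $C''(1+W(x))\gamma^j$ of the invariant law, where $C''$ and $\gamma<1$ depend only on $K$ and $\alpha$.

Take $W(x)=\e^{cx/(2N)}$. The expected number of renewals in an interval of length $N$ is bounded, and $E[W(\Lambda);\Lambda>i]=O(\e^{-ci/(2N)})$. Decomposing according to the last renewal up to time $k$ therefore gives
\[
E[W(\tau_k)\mid\tau_0=x]\le\e^{-ck/(2N)}W(x)+K,
\]
with $K$ independent of $k$ and $N$. The set $\{W\le5K\}$ has the form $\{x\le A_0N\}$.

The $i$--fold convolution of the uniform law on $I$ is at least $c_i/N$ on the middle half of its support. These middle halves overlap for consecutive large $i$. So there is an $A_1$ such that, for each $A$, a renewal is followed by one exactly $j$ steps later with probability at least $c(A)/N$ whenever $A_1N\le j\le(A+1)N$. Take $k=\lceil AN\rceil$ with $A\ge A_0+A_1+1$ and $\e^{-cA/2}\le1/2$. For $x\le A_0N$,
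\[
P(\tau_k=y\mid\tau_0=x)\ge\frac{c(A)}N\sum_{0\le i<N}P(\Lambda=y+i).
\]
The right side has total mass at least $c(A)E[\min(\Lambda,N)]/N$, which is bounded below. Apply Harris' theorem to the $k$--step kernel, and note that the distance to stationarity does not increase with $t$.
\end{proof}

\section*{Proofs}

\subsection*{Proof of Theorem 1}

\emph{Parts (i) and (ii).} Write $k=k_n+n$. The variable $\sigma_0$ depends only on $(z_t)_{t\le0}$, and $\sigma_k$ only on $(z_t)_{t\ge k_n}$. Under the product law, $\log\sigma_k-\log\sigma_0$ has an atomless limit distribution. It thus suffices to show that under the joint law it tends to $0$ in probability. For (ii) this follows from Lemma 1, which gives, uniformly over $\Cn$,
\begin{equation}\label{speed}
\|\log\sigma_k-\log\sigma_0\|_2\le(6^{1/2}+o(1))\,k/N+O(n^{-1/2}).
\end{equation}

For (i), define $U_t$ with the weights $a_i=2(\ell+1-i)/\{\ell(\ell+1)\}$, and put $\bar U_t=\ell^{-1}\sum_{i=1}^\ell e_{t-i}^2$. Then
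\[
\Delta_t=U_{t+1}-U_t=2(e_t^2-\bar U_t)/(\ell+1).
\]
In the Student's $t$ autoregression, $\sigma_t^2$ is the conditional mean of $e_t^2$ given the entire past $\mathcal F_{t-1}$. By \eqref{vol} and \eqref{Q},
\[
\sigma_t^2-\bar U_t=\frac{\nu-2+Q(z_{t-d},\dots,z_{t-d+p-1})-(\nu-2+p)\bar U_t}{\nu+n-3}.
\]
The representation and moment bounds in the proof of Lemma 1, together with $(\nu-2)\e^{-2V}\sim\chi^2_\nu$, now give
\[
\Bigl\|\frac{\Delta_t}{U_t}\Bigr\|_2=O(n^{-1}),\qquad
\Bigl\|\frac{E[\Delta_t\mid\mathcal F_{t-1}]}{U_t}\Bigr\|_1=O(n^{-2}),\qquad
\Bigl\|\frac{\Delta_t^2}{U_tU_{t+1}}\Bigr\|_1=O(n^{-2}).
\]
Since $|\log x-(x-1)|\le(x-1)^2/x$, each increment of $\log U_t$ is a martingale difference of $L^2$ norm $O(n^{-1})$ plus a term of $L^1$ norm $O(n^{-2})$. Hence
\[
\|\log\sigma_k-\log\sigma_0\|_1\le C(k^{1/2}/n+k/n^2+n^{-1/2})\to0 .
\]

\medskip
\emph{Part (iii).} We build a random finite sequence that joins two independent windows. We then insert copies of it into a process that supplies the rest of the window distribution. This scheme is modelled on the lifting by paths of Chen et al.\ (1999). The \emph{occupation measure} of a random finite sequence assigns to a subset of $\R^n$ the expected number of its $n$--windows lying in that subset. The \emph{state} of a sequence is the vector of its last $p$ values.

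\medskip
\emph{Step 1: the descent.} Start from $x\sim f_d$. Draw $(V,G)$ from its conditional law given $\e^VG=x$, conditioned further on $Q(G)\le2(\nu+d)$. Given $x$, $Q(G)$ is bounded by a $\chi^2_{\nu+d}$ variable, so this last event has probability at least $1/2$. The resulting pair, for which we keep the notation $(V,G)$ in this proof, therefore has law at most $2\rho\otimes g_d$. Call $G$ block $0$. Its state has norm $O(n^{1/2})$.

Extend $G$ by blocks $1,2,\dots$ of length $n$. Each is generated by the AR($p$) recursion with standard normal errors $\varepsilon_1,\dots,\varepsilon_n$, conditioned on the event
\begin{equation}\label{good}
\max_{k\le n}\Bigl|\sum_{t\le k}(\varepsilon_t^2-1)\Bigr|\le Rn^{1/2},\quad\text{and the final state has norm at most }R .
\end{equation}
By Kolmogorov's inequality and the stability of the recursion, we can fix $R$ so that \eqref{good} has probability at least $1/2$ from every state that can occur.

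Let $H$ be independent and uniform on $[n^{1/2},2n^{1/2}]$, and put $J=\lceil H|V|\rceil$. Define levels
\[
V_0=V_1=V,\qquad V_{2+i}=V-i\sgn(V)/H\quad(0\le i<J),\qquad V_{2+J}=0 .
\]
The \emph{descent} consists of blocks $0,\dots,J+2$, with block $i$ multiplied by $\e^{V_i}$. It begins with $x$.

\medskip
\emph{Step 2: its occupation measure is at most $CNf_n$.} We first claim that, for each $i\ge1$, the joint law of $V$, $H$ and the unscaled blocks $i-1,i$ is at most $C$ times the product of $\rho$, the law of $H$ and the stationary Gaussian law. For $i\le3$ this holds with $C=16$.

For $i\ge4$, condition on everything up to the end of block $i-3$, where the state $a$ satisfies $|a|\le R$. Dropping the conditioning \eqref{good} in the next three blocks costs a factor of at most $8$. The state $b$ at the end of block $i-2$ then has density $g(a,b)/g_p(a)$, where $g(a,b)$ is the stationary joint density of the two states. The conditional covariance matrix of the first state given the second tends to $\boldsymbol\Gamma_p$, so $g(a,b)\le Cg_p(b)$. Since $g_p(a)\ge c$, the claim follows.

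An $n$--window ending in block $i$ lies in blocks $i-1$ and $i$. It equals $\e^{V_{i-1}}Dy$, where $y$ is the unscaled window and $D$ multiplies the last $k$ coordinates by $\e^\delta$, with $\delta=V_i-V_{i-1}$ and $|\delta|\le n^{-1/2}$. Suppose $\delta\ne0$. Then $i\ge3$, so both blocks satisfy \eqref{good} and start from a state of norm at most $R$. All their squared errors and squared values are therefore $O(n^{1/2})$. In \eqref{Q}, all but a bounded number of terms are either unchanged by $D$ or multiplied by $\e^{2\delta}$. Thus
\[
Q(Dy)-Q(y)=(\e^{2\delta}-1)\sum_{t\le k}\varepsilon_t^2+O(|\delta|n^{1/2})=2k\delta+O(1).
\]
As $\det D=\e^{k\delta}$, we get $g_n(y)/\det D\le Cg_n(Dy)$ for every $y$ that can occur. By the claim, the scaled window is thus dominated by $C$ times a mixture of the laws $g_{n,V_{i-1}}$, with $V$ drawn from $\rho$. Summing over windows and using \eqref{two}, the occupation measure is at most
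\[
Cn\int E\Bigl[\sum_{i\ge0}\rho(u+i\sgn(u)/H)\Bigr]g_{n,u}\,du\le CN\int\rho(u)g_{n,u}\,du=CNf_n .
\]

\emph{Step 3: the passage.} An \emph{ascent} is a descent written backwards. A \emph{passage} consists of a descent, a bridge, and an independent ascent. The bridge has an independent length $B$, uniform on $\{n,\dots,2n-1\}$. Its values are drawn from the stationary Gaussian autoregression, conditionally on the $p$ values $a$ to its left and the $p$ values $b$ to its right.

The two blocks adjacent to the bridge are independent and have level $0$. By the claim in Step 2, each has law at most $Cg_n$. By the Markov property, the density of these blocks and the bridge, given $B$, is at most $Cg_{2n+B}$ times $g_p(a)g_p(b)/g(a,b)$. Here $g(a,b)$ is the stationary joint density of the two groups of $p$ values. This ratio tends to $1$ uniformly on $|a|,|b|\le R$. So each of the at most $3n$ windows that meet the bridge has law at most $Cg_n\le Cn^{1/2}f_n$.

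The occupation density $\Omega$ of a passage therefore satisfies $\Omega\le C_0Nf_n$ for some $C_0$. It is consistent, because the first and last $d$--windows of a passage both have density $f_d$.

\medskip
\emph{Step 4: the process.} Put $\lambda=1/(2C_0N)$ and $r=f_n-\lambda\Omega$. Then $r$ is positive and consistent, with marginal $\bar r\le f_d$. After an ascent, run the following \emph{free stretch}. If the last $d$ values are $x$, stop with probability
\[
\frac{\lambda f_d(x)}{\lambda f_d(x)+\bar r(x)}\ge\frac{\lambda}{1+\lambda}.
\]
Otherwise append a value drawn from $r(x,\cdot)/\bar r(x)$, and repeat.

Let $\mathcal K$ be the substochastic kernel on $\R^d$ that describes one step without stopping. The measure $m=f_d+\bar r/\lambda$ satisfies $m\mathcal K=\bar r/\lambda$. Hence $m=f_d+m\mathcal K=\sum_{j\ge0}f_d\mathcal K^j$, so $m$ counts the expected visits of the last $d$ values during a free stretch. It follows that the stretch stops at a window with density $f_d$, and that the $n$--windows ending in it have occupation density $r/\lambda$. We start a new passage from the stopping window and continue in this way.

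A \emph{cycle} consists of an ascent, a free stretch, a descent and a bridge. Describe it by the values in its first three parts, the length $B$, and an auxiliary random variable used to generate the bridge. These descriptions are independent and identically distributed, and each bridge is a function of two consecutive ones. Place the cycles along the stationary renewal process defined by their lengths, and call the result $(z_t)$. One free stretch and one passage together contribute the occupation density $r/\lambda+\Omega=f_n/\lambda$. By the renewal reward theorem, $(z_t)\in\Cn$.

\medskip
\emph{Step 5: mixing.} The cycle length $\Lambda$ satisfies the tail condition of Lemma 2. Indeed $nJ\le2N|V|+n$, the variable $|V|$ has exponential tails, and the length of the free stretch is dominated by a geometric variable with mean $O(N)$.

Next write $\Lambda=nJ+B+\Lambda'$, where $V$, $H$ and $J$ belong to the ascent. The pair $(V,\Lambda')$ is independent of $(H,B)$. For a large constant $A$, the event $\{1/A\le|V|\le A,\ \Lambda'\le AN\}$ has probability at least $1/2$. Given $(V,\Lambda')$ in this event, $\Lambda$ takes each of at least $N/(2A)$ consecutive values in $[1,CN]$ with probability at least $1/(AN)$. Divide $[1,CN]$ into a bounded number of intervals of length about $N/(5A)$. One of them lies within this range of values with probability bounded below. So Lemma 2 applies.

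Number the cycles so that cycle $0$ covers time $0$. The past $(z_t)_{t\le0}$ is determined by the positions and descriptions of the cycles up to cycle $1$; condition on these. Except on an event of probability $C\e^{-ck/N}$, cycle $2$ starts before time $k/4$. In that case, by Lemma 2, the conditional law of $\tau_{\lfloor k/2\rfloor}$ and of the cycles starting after $\lfloor k/2\rfloor$ is within $C\e^{-ck/N}$ of the unconditional law. These objects determine $(z_t)_{t\ge k}$ unless $\tau_{\lfloor k/2\rfloor}>k/2$, which has probability at most $C\e^{-ck/N}$. Hence $\beta(k)\le C\e^{-ck/N}$. \qed

\subsection*{Proof of Theorem 2}

\emph{Part (i).} Let $\bar v_n$ interpolate $L_t$ as $v_n$ interpolates $\log\sigma_t$. By Lemma 1(a) it suffices to consider $\bar v_n$. By Lemma 1(b) its derivative has a bounded fourth moment, so the sequence is tight by Kolmogorov's criterion. Let $v$ be a subsequential limit. It is stationary and $v(0)\sim\rho$. The functional $\int_{-S}^S\dot v^4$, set to $\infty$ on paths that are not absolutely continuous, is lower semicontinuous. Hence $v$ is locally absolutely continuous and $E[\dot v(0)^4]<\infty$.

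Let $\chi\ge0$ be bounded and Lipschitz, and let $\psi$ be convex and Lipschitz. By Jensen's inequality,
\begin{align*}
E\Bigl[\chi(L_0)\,\psi\Bigl(\frac{\bar v_n(s)-\bar v_n(0)}s\Bigr)\Bigr]
&\le\frac1s\int_0^sE\bigl[\chi(L_0)\,\psi\bigl(N(L_{\lfloor uN\rfloor+1}-L_{\lfloor uN\rfloor})\bigr)\bigr]du\\
&\le E[\chi(L_0)\,\psi(N(L_1-L_0))]+Cs .
\end{align*}
In the last step we replaced $\chi(L_0)$ by $\chi(L_{\lfloor uN\rfloor})$, using $\|L_{\lfloor uN\rfloor}-L_0\|_2\le Cs$ and the Cauchy--Schwarz inequality. Letting $n\to\infty$ and then $s\to0$ gives
\[
E[\chi(v(0))\psi(\dot v(0))]\le E[\chi(v(0))]\,E[\psi(Z)].
\]
So, almost surely, the inequality in \eqref{cx} holds for the functions $(y-q)^+$ and $(q-y)^+$ with $q$ rational. This implies the convex order.

\medskip
\emph{Part (ii).} Let $\dist$ be the Prokhorov distance between laws on $C(\R)$, for the metric $\sum_{S\ge1}2^{-S}\min\{1,\sup_{|s|\le S}|u(s)-v(s)|\}$. Fix a small $\delta>0$. By a diagonal argument, it suffices to find ergodic Markov members of $\Cn$ with $\limsup_n\dist(v_n,v)=O(\delta)$. We construct a process with nearly the desired volatility whose window density is at most $(1+O(\delta))f_n$ everywhere. We then add the missing mass.

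\medskip
\emph{Step 1: making the velocity Gaussian.} Strassen's (1965) theorem states that integrable random vectors with $E[\Psi(X)]\le E[\Psi(Y)]$ for all convex $\Psi$ can be coupled so that $E[Y\mid X]=X$. By \eqref{cx} it applies to $X=(v(0),\dot v(0))$ and $Y=(V,Z)\sim\rho\otimes N(0,6)$. In this coupling $V=v(0)$, because the two have the same finite second moment. Let $q(x,y,\cdot)$ be the conditional quantile function of $Z$ given $X=(x,y)$. Its integral over $(0,1)$ is $y$.

Take a grid of mesh $1/j$ with an independent uniform shift. For each grid point $s$ and $0\le\theta\le1$, set
\[
w_j(s+\theta/j)=(1-\theta)v(s)+\theta v(s+1/j)+\frac1j\int_0^\theta\{q(v(s),\dot v(s),\theta')-\dot v(s)\}\,d\theta' .
\]
The process $w_j$ is stationary and locally absolutely continuous, and it agrees with $v$ on the grid. Its derivative is $q(v(s),\dot v(s),\theta)$ plus the error $j\{v(s+1/j)-v(s)\}-\dot v(s)$, which tends to $0$ in $L^2$. So $(w_j(0),\dot w_j(0))$ is within $o(1)$ in $L^2$ of a pair with law $\rho\otimes N(0,6)$. Moreover,
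\[
\sup_{|s|\le S}|w_j(s)-v(s)|^2\le\frac1j\int_{-S-1}^{S+1}(\dot w_j-\dot v)^2\to0\quad\text{in probability.}
\]

\emph{Step 2: bounding position and velocity.} For an integer $R\ge2$, put $\kappa(y)=y$ if $|y|\le R$, and $\kappa(y)=\sgn(y)(1+|y|-\lfloor|y|\rfloor)$ otherwise. With $0/0=1$, let
\[
a(s)=1\{|w_j(s)|\le R\}\,\frac{\dot w_j(s)}{\kappa(\dot w_j(s))},\qquad A(s)=\int_0^sa(s')\,ds' .
\]
Define $u_j$ by $u_j(A(s))=\max\{-R,\min\{w_j(s),R\}\}$. This removes the excursions outside $[-R,R]$ and slows down the fast parts. The right side has derivative $\kappa(\dot w_j)a$ almost everywhere, so $u_j$ is well defined, with $|u_j|\le R$ and $|\dot u_j|\le R$.

We consider $u_j$ under the probability $\tilde P$ with density $a(0)/E[a(0)]$. By the ergodic theorem, $A$ maps onto $\R$ almost surely under $\tilde P$. For a bounded functional $\Phi$ and $T>0$, stationarity of $w_j$ and a change of variables give
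\[
\tilde E[\Phi(u_j(s+\cdot))]=\frac1{TE[a(0)]}E\Bigl[\int_0^{A(T)}\Phi(u_j(s+s'+\cdot))\,ds'\Bigr].
\]
Letting $T\to\infty$ shows that this does not depend on $s$, so $u_j$ is stationary. By the chain rule, $(u_j(0),\dot u_j(0))=(w_j(0),\kappa(\dot w_j(0)))$ almost surely under $\tilde P$.

The functions involved are continuous almost everywhere and $a\le1+|\dot w_j|$, so the law of this pair converges weakly as $j\to\infty$. Up to a normalizing constant that tends to $1$ as $R\to\infty$, the limit is a product measure. Its first factor is $\rho$ restricted to $[-R,R]$. Its second is $N(0,6)$ restricted to $[-R,R]$, plus a density on $1\le|y|\le2$ bounded by $\sum_{i\ge R}(i+1)\e^{-i^2/12}$.

Also, $\lim_jE|a(0)-1|\to0$ as $R\to\infty$. This quantity controls both the total variation distance between $\tilde P$ and $P$ and the mean of $\sup_{|s|\le S}|A(s)-s|$. We can therefore fix $R$ so that
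\begin{equation}\label{uj}
\lim_{j\to\infty}\mathrm{law}(u_j(0),\dot u_j(0))\le(1+\delta)\,\rho\otimes N(0,6),\qquad\limsup_{j\to\infty}\dist(u_j,v)<\delta .
\end{equation}

\emph{Step 3: noise with no trend in any window.} Choose $K\ge3$ so large that $c_K=(K-1)/\{K(K+1)\}^{1/2}$ satisfies $\dist(v(c_K\,\cdot),v)<\delta$. In $\R^K$, let $\Pi$ be the orthogonal projection onto $\one^\perp$, and put $\omega=\Pi(1,\dots,K)$ and $\mathcal W=\{\one,\omega\}^\perp$. Note that $|\omega|^2=K(K^2-1)/12$. Consider the linear map
\[
\mathcal T(x_1,\dots,x_K)=\Bigl(x_2,\dots,x_K,\ \frac2{K-1}\sum_{i=2}^Kx_i-x_1\Bigr),
\]
which is an over-relaxation step in the sense of Adler (1981), followed by a cyclic shift.

Reflecting one coordinate in the mean of the others preserves $|\Pi x|$. Also $\mathcal T\one=\one$ and $\mathcal T\omega=\omega+\one$. Hence $\mathcal O=\Pi\mathcal T$ is orthogonal on $\one^\perp$, fixes $\omega$, and preserves $\mathcal W$. A vector fixed by $\mathcal O$ has constant successive differences, so $\mathcal O-I$ is invertible on $\mathcal W$. For $r\in\mathcal W$, write $\mathcal Tr=\mathcal Or+b_0(r)\one$ and put $b=b_0\circ(\mathcal O-I)^{-1}$. Then
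\[
\mathcal T(r+b(r)\one)=\mathcal Or+b(\mathcal Or)\one .
\]
Therefore the vectors $\mathcal O^ir+b(\mathcal O^ir)\one$, $i\in\mathbb Z$, are the successive windows $(\eta_{i+1},\dots,\eta_{i+K})$ of one sequence. Let $r$ be standard Gaussian on $\mathcal W$, conditioned on a centred ball of probability at least $1/(1+\delta)$. Then $(\eta_i)$ is stationary and bounded, and $\Pi(\eta_1,\dots,\eta_K)=r$.

\medskip
\emph{Step 4: the errors.} Put
\[
n'=n+\lceil n^{1/2}\rceil,\qquad m=\lceil n'/(K-1)\rceil,\qquad h=(2m)^{-1/2},\qquad\gamma=(6|\omega|^2)^{-1/2}.
\]
Then $\gamma Z\omega$ is standard Gaussian on the line through $\omega$, and $N\gamma h/m\to c_K$. Let $\zeta$ and $\zeta_i$ ($i\in\mathbb Z$) have a continuous density $k$ supported on $[-\epsilon,\epsilon]$, where $\epsilon\le\delta$. With all ingredients independent, define the stationary sequence
\[
\xi_i=u_j(\gamma hi)+\zeta+h(\eta_i+\zeta_i).
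\]
Let block $i$ be $m^{1/2}\e^{\xi_i}$ times an independent uniform unit vector in $\R^m$. Concatenate the blocks and shift time by an independent uniform element of $\{0,\dots,m-1\}$. This gives a stationary sequence $\tilde e_t$ with $|\tilde e_t|\le Cn^{1/2}$. We claim that, for suitable $\epsilon$ and $j$ and all large $n$,
\begin{equation}\label{dom}
\mathrm{law}(\tilde e_1,\dots,\tilde e_{n'})\le(1+\delta)^4\,t_{n'}(0,I,\nu).
\end{equation}

An $n'$--window meets at most $K$ blocks. Under $t_{Km}(0,I,\nu)$, too, the directions of the $K$ blocks are uniform and independent of each other and of the norms. So it suffices to compare the laws of the vector of the $K$ logarithmic root mean squares. Write this vector as $x\one+hy$ with $y\in\one^\perp$, and let $\phi$ be the standard Gaussian density on $\one^\perp$.

Under $t_{Km}(0,I,\nu)$ its coordinates are $V+hX_i$, where the $X_i$ are independent copies of $(2h)^{-1}\log(\chi_m^2/m)$. By Stirling's formula, their density $p_m$ converges locally uniformly to the standard normal density. The density of $(x,y)$ is
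\begin{equation}\label{target}
K^{1/2}\int\rho(x-hs)\prod_{i=1}^Kp_m(y_i+s)\,ds\ \ge\ (1-o(1))\,\rho(x)\phi(y).
\end{equation}
The inequality holds uniformly on compact sets, as one sees by restricting the integral to large bounded intervals.

For $(\xi_1,\dots,\xi_K)$, the pair $(x,y)$ lies in a compact set $\mathcal D$ that does not depend on $n$, $j$ or $\epsilon$. It is a sum of two independent terms. The first comes from $u_j$ and $\eta$, and converges to $(u_j(0),\gamma\dot u_j(0)\omega+r)$ as $n\to\infty$. By \eqref{uj} and Step 3, the law of this limit converges, as $j\to\infty$, to a law $P_*\le(1+\delta)^2\rho\otimes\phi$. The second term comes from $\zeta,\zeta_1,\dots,\zeta_K$ and has density
\[
k_h(x,y)=K^{1/2}\int k(x-hs)\prod_{i=1}^Kk(y_i+s)\,ds .
\]
This converges uniformly to $k_0$, a continuous density supported within $O(\epsilon)$ of the origin. Hence the density of $(x,y)$ converges uniformly to $P_**k_0$ as $n\to\infty$ and then $j\to\infty$.

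Since $\rho\otimes\phi$ is continuous and positive, we can fix $\epsilon$ so that $P_**k_0\le(1+\delta)^3\rho\otimes\phi$ on $\mathcal D$. Then fix $j$ sufficiently large, with $\dist(u_j,v)<\delta$. Comparison with \eqref{target} proves \eqref{dom}.

\medskip
\emph{Step 5: the autoregressive filter.} Let $\psi_i$ be the moving average coefficients of the autoregression, which decay exponentially. Put
\[
\tilde z_t=\sum_{i\ge0}\psi_i\tilde e_{t-i}+\upsilon_t ,
\]
where the $\upsilon_t$ are independent of each other and of $\tilde e$, and uniform on $[-n^{-2},n^{-2}]$. Let $z^\circ$ be the vector $(\tilde z_1,\dots,\tilde z_n)$ computed without the $\upsilon_t$ and from the last $n'$ errors only. The omitted errors change each coordinate by at most a deterministic $\epsilon_n=O(\exp(-cn^{1/2}))$.

By \eqref{dom}, the law of $z^\circ$ is at most $(1+\delta)^4t_n(0,\boldsymbol\Gamma^\circ,\nu)$, where $\boldsymbol\Gamma_n-\boldsymbol\Gamma^\circ$ is positive semidefinite with trace $O(\exp(-cn^{1/2}))$. The density of this $t$--distribution is at most $(\det\boldsymbol\Gamma_n/\det\boldsymbol\Gamma^\circ)^{1/2}f_n=(1+o(1))f_n$. The gradient of $\log f_n$ has norm at most $Cn$ everywhere, so $f_n$ varies by a factor $1+O(n^{-1/2})$ on any cube of side $4n^{-2}$. The density $\tilde f$ of $(\tilde z_1,\dots,\tilde z_n)$ therefore satisfies, for large $n$ and all $x$,
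\begin{align*}
\tilde f(x)&\le(2n^{-2})^{-n}P\bigl(\max_t|z^\circ_t-x_t|\le n^{-2}+\epsilon_n\bigr)\\
&\le(1+\delta)^4(1+o(1))(1+n^2\epsilon_n)^nf_n(x)\le(1+\delta)^5f_n(x).
\end{align*}

\emph{Step 6: completion.} Put $\alpha=(1+\delta)^{-6}$. The density $(f_n-\alpha\tilde f)/(1-\alpha)$ is positive and consistent. Let $z$ equal $\tilde z$ with probability $\alpha$, and the Markov extension of this density otherwise. Then $z\in\Cn$.

When $z=\tilde z$ we have $e_t=\tilde e_t+O(n^{-2})$. The logarithmic root mean square of $e_t$ over block $i$ is then $u_j(\gamma hi)+\zeta+o(1)$, uniformly in $i$. Apply Lemma 1(a) with $a_1=\dots=a_m=1/m$ at the ends of the blocks, and use the tightness from part (i) between them. On this event, $v_n\to u_j(c_K\,\cdot)+\zeta$ locally uniformly in probability. Hence $\limsup_n\dist(v_n,v)=O(\delta)$.

Finally, the $n^2$--windows of $z$ have a density, because of the $\upsilon_t$, and it is positive almost everywhere. Replace $z$ by the Markov extension of this density. The new process is ergodic and belongs to $\Cn$. For each $S$ and all large $n$, the law of $v_n$ on $[-S,S]$ is unchanged. \qed

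\subsection*{Proof of Theorem 3}

The upper bound in (i) is \eqref{speed}, since $n^{-1/2}=o(k/N)$. For the upper bound in (ii), take a small $\epsilon>0$ and a smooth nondecreasing $\chi$ that equals $0$ below $a+\epsilon$ and $1$ above $b-\epsilon$. During a swing $\chi(L_t)$ rises from $0$ to $1$, unless $|\log\sigma_t-L_t|>\epsilon$ at one of its endpoints. Thus
\[
F(a,b)\le E[(\chi(L_1)-\chi(L_0))^+]+P(|\log\sigma_0-L_0|>\epsilon).
\]
By Lemma 1 the last term is $O(n^{-2})$, and $N$ times the first tends to
\[
E[Z^+]\,E[\chi'(V)]=(3/\pi)^{1/2}\int\chi'(x)\rho(x)\,dx .
\]
Concentrate $\chi'$ near $a+\epsilon$ or near $b-\epsilon$, and let $\epsilon\to0$.

For the lower bounds, choose members of $\Cn$ such that $v_n$ converges to the solution $v$ of \eqref{toda}. In (i), fix $s>0$ and put $j=\lfloor sN/k\rfloor$, so that $jk/N\to s$. By the triangle inequality and Fatou's lemma,
\[
\liminf_n\,j\|\log\sigma_k-\log\sigma_0\|_2\ge\liminf_n\|\log\sigma_{jk}-\log\sigma_0\|_2\ge\|v(s)-v(0)\|_2 .
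\]
Dividing by $s$ and letting $s\to0$ gives $\liminf_n(N/k)\|\log\sigma_k-\log\sigma_0\|_2\ge\|\dot v(0)\|_2=6^{1/2}$.

In (ii), the number of swings of a continuous path in $(0,S)$ is lower semicontinuous. Together with superadditivity, this shows that $\liminf_nNF(a,b)$ is at least the mean long-run frequency of swings of $v$. The potential $-6\log\rho$ is strictly convex and tends to $\infty$ in both directions, so all orbits of \eqref{toda} are periodic. An orbit makes one swing per period if its energy exceeds $\mathcal E_0=-6\log\min\{\rho(a),\rho(b)\}$. Lebesgue measure on the phase plane is the product of $d\mathcal E$ and time along the orbit, so the period cancels. The mean frequency is
\[
(12\pi)^{-1/2}\int_{\mathcal E_0}^\infty\e^{-\mathcal E/6}\,d\mathcal E=(3/\pi)^{1/2}\min\{\rho(a),\rho(b)\},
\]
which matches the upper bound. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

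\textsc{Adler, S. L.} (1981). Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. \textit{Phys. Rev. D} \textbf{23}, 2901--2904.

\textsc{Chen, F., Lov\'asz, L. \& Pak, I.} (1999). Lifting Markov chains to speed up mixing. In \textit{Proc. 31st ACM Symp. on Theory of Computing}, pp. 275--281.

\textsc{Diaconis, P., Holmes, S. \& Neal, R. M.} (2000). Analysis of a nonreversible Markov chain sampler. \textit{Ann. Appl. Probab.} \textbf{10}, 726--752.

\textsc{Eberle, A. \& L\"orler, F.} (2024). Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041.

\textsc{Goldstein, S., Kuna, T., Lebowitz, J. L. \& Speer, E. R.} (2017). Translation invariant extensions of finite volume measures. \textit{J. Stat. Phys.} \textbf{166}, 765--782.

\textsc{Hairer, M. \& Mattingly, J. C.} (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \textit{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser, pp. 109--117.

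\textsc{Heracleous, M. S. \& Spanos, A.} (2006). The Student's $t$ dynamic linear regression: re-examining volatility modeling. \textit{Advances in Econometrics} \textbf{20}, 289--319.

\textsc{Meitz, M., Preve, D. \& Saikkonen, P.} (2018). A mixture autoregressive model based on Student's $t$--distribution. arXiv:1805.04010.

\textsc{Pivato, M.} (2001). Building a stationary stochastic process from a finite-dimensional marginal. \textit{Canad. J. Math.} \textbf{53}, 382--413.

\textsc{Spanos, A.} (1994). On modeling heteroskedasticity: the Student's $t$ and elliptical linear regression models. \textit{Economet. Theory} \textbf{10}, 286--315.

\textsc{Strassen, V.} (1965). The existence of probability measures with given marginals. \textit{Ann. Math. Statist.} \textbf{36}, 423--439.

\textsc{Virolainen, S.} (2020). A mixture autoregressive model based on Gaussian and Student's $t$--distributions. arXiv:2003.05221.

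\textsc{Zamparo, M., Baldovin, F., Caraglio, M. \& Stella, A. L.} (2013). Scaling symmetry, renormalization, and time series modeling. arXiv:1305.3243.

\endgroup
\end{document}
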